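\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\teta}{\tilde{\eta}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret--Query Tradeoff\\ for Hidden Shifting Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner that pays for labels should spend them where its inputs are unfamiliar. Chen, Luo, Ma and Zhang proved that in linear regression, querying with probability proportional to uncertainty gives a tight tradeoff between regret and queries, governed by the durations and dimensions of hidden domains. We give a short, self-contained proof of their theorem. We write down the probability of each possible set of queries, bound it by a product weight, and sum over sets. This one computation controls both the queries and the regret, over all domains together, and needs no martingale inequality. It also yields their fixed-budget guarantee, in a form valid for every budget. A brief proof of the matching lower bound is included.
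\end{abstract}

\section{Introduction}

A data stream often mixes several sources, some of which take more labels to learn than others. Label-efficient prediction in its classical form samples every round at the same rate~\citep{CLS}, so it cannot exploit these differences.

Chen, Luo, Ma and Zhang~\citep{CLMZ} model such a stream by $m$ hidden, arbitrarily interleaved domains. Domain $u$ supplies $T_u$ inputs from a subspace of dimension $d_u$. Their algorithm QuFUR computes an uncertainty $\Delta_t$ in each round and requests the label with probability $p_t=\min\{1,\alpha\Delta_t\}$. Their main theorem says that this rule matches, up to logarithmic factors, the guarantees of a sampler that is told the domains. With a budget of $B$ labels, in a suitable range, the regret is $\tO((\sum_u\sqrt{d_uT_u})^2/B)$ at constant noise level.

Two standard facts about ridge regression start the analysis. The error in round $t$ is $\tO(\Delta_t)$, and the uncertainties of the \emph{queried} rounds of domain $u$ sum to $\tO(d_u)$. The difficulty is to count the queries and to bound the uncertainty of the \emph{unqueried} rounds, since each $p_t$ depends on all earlier decisions. The proof in~\citep{CLMZ} applies a form of Freedman's inequality~\citep{Freedman} in every domain and solves the resulting self-bounding inequality for $\sum p_t\Delta_t$. It then splits each domain by the size of $\Delta_t$, uses Cauchy--Schwarz, and applies Freedman's inequality once more to count queries. These steps are repeated for the fixed-budget algorithm.

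We replace all of these steps by one observation (Lemma~\ref{lem:sets}). Let $A$ be a random set of rounds, with conditional inclusion probabilities $p_t$. If the $p_t$ of the \emph{selected} rounds in domain $u$ always sum to at most $K_u$, then
\begin{equation}\label{eq:key}
\EE\exp\Big(|A|+\sum_{t\notin A}p_t\Big)\le\exp\Big(2\sum_u\sqrt{K_uT_u}\Big).
\end{equation}
Its proof uses only the chain rule, $1+z\le e^z$ and the binomial theorem. For QuFUR, $|A|$ is the number of queries. An unqueried round must have $p_t<1$, and hence $p_t=\alpha\Delta_t$. So the exponent on the left contains exactly the two quantities that needed bounding.

This proves the main theorem of~\citep{CLMZ} for every $\alpha$ and every partition, with explicit constants (Theorem~\ref{thm:upper}). We also prove the two companion results on the fixed budget (Theorem~\ref{thm:budget}) and the lower bound (Theorem~\ref{thm:lower}). The three theorems are numbered as in~\citep{CLMZ}. We do not treat that paper's extensions to kernels and non-linear classes.

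\section{Related works}

\paragraph{Active online regression.} The model, the algorithms and the tradeoff are due to~\citep{CLMZ}, whose proof is the only earlier one we know. The two standard facts above are our Lemmas~\ref{lem:conf} and~\ref{lem:det}, and they also appear there. The first goes back at least to the analysis of selective sampling in~\citep{CGO}. The second is the elliptical potential lemma~\citep[Lemma~19.4]{LS} along a subsequence. We give their usual proofs in full and claim no novelty for them.

\paragraph{Online row sampling.} The closest technique we know is that of Cohen, Musco and Pachocki~\citep[Lemma~3.4]{CMP}. They bound a sum of adaptive leverage scores by tracking an exponential moment against a log-determinant, one round at a time. Their sampled rows are rescaled by $1/\sqrt{p_t}$, so the determinant pays for the scores of all rows. QuFUR does not rescale, and we account for its unqueried rounds by comparison with a product measure.

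\paragraph{Encoding arguments.} Proving a tail bound by comparing two probability assignments to the same outcome is a classical idea. It underlies Barron's no-hypercompression inequality~\citep{Barron} and the encoding proofs of Chernoff's bound in~\citep{MMR}. Lemma~\ref{lem:sets} applies this idea with one reference rate per domain.

\paragraph{Bayesian lower bounds.} Our hard instance is the one in~\citep{CLMZ}, which builds on Vovk~\citep{Vovk}. We evaluate it through the posterior variance, as is customary in Bayesian sequential estimation of Bernoulli means~\citep{Cabilio,HS}.

\section{Setup and Preliminaries}

\subsection{Setup}\label{sec:setup}

\paragraph{Protocol.} Before play, an oblivious adversary fixes $\theta^*,x_1,\dots,x_T\in\RR^d$ with $\|\theta^*\|_2\le C$, $\|x_t\|_2\le1$ and $|\inner{\theta^*}{x_t}|\le1$. The labels are $y_t=\inner{\theta^*}{x_t}+\xi_t$. The $\xi_t$ are independent of each other and of the learner's coins. They are sub-Gaussian with variance proxy $\eta^2$, meaning $\EE e^{s\xi_t}\le e^{s^2\eta^2/2}$ for all real $s$.

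In round $t$ the learner sees $x_t$, predicts $\hat y_t\in[-1,1]$, and may then query $y_t$. Let $\Qcal\subseteq[T]=\{1,\dots,T\}$ be the set of queried rounds and let $\Qcal_t=\Qcal\cap[t-1]$. The query complexity and the regret are
\[
Q=|\Qcal|,\qquad R=\sum_{t=1}^T\big(\hat y_t-\inner{\theta^*}{x_t}\big)^2 .
\]

\paragraph{Hidden domains.} Fix any partition $I_1,\dots,I_m$ of $[T]$ such that $|I_u|=T_u\ge1$ and $\{x_t:t\in I_u\}$ lies in a subspace of dimension $d_u\ge1$.\footnote{A domain of dimension $0$ consists of zero vectors. These cause no error and no query in either algorithm below, so such rounds can be left out of the analysis.} The learner knows nothing about this partition, and the subspaces may overlap.

\paragraph{Notation.} Put $\teta=\max\{1,\eta\}$, $\lambda=1/C^2$ and $\clip(z)=\min\{1,\max\{-1,z\}\}$. For a failure probability $\delta\in(0,1)$, put
\[
S=\sum_{u}\sqrt{d_uT_u},\qquad D=\sum_u d_u,\qquad L=\log_2(2+C^2T),\qquad \ell=\ln(4T/\delta).
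\]
As in~\citep{CLMZ}, $\tO$ suppresses factors polylogarithmic in $T$, $C$ and $1/\delta$. Note that $L,\ell\ge1$, and that always
\begin{equation}\label{eq:trivial}
R\le4\sum_uT_u\le4S^2 .
\end{equation}

\subsection{The domain-aware baseline}\label{sec:baseline}

A learner who knew the partition could sample domain $u$ independently at a rate $\mu_u$. As explained in~\citep{CLMZ}, its cost $Q+\alpha R$ would be at most about
\begin{equation}\label{eq:baseline}
\sum_u\Big(\mu_uT_u+\frac{\alpha\teta^2d_u}{\mu_u}\Big).
\end{equation}
We do not use this fact, but it suggests the proof. We compare the law of QuFUR's query set with the law of such an independent sample, and~\eqref{eq:baseline} appears, up to the factor $L$, as the exponent in the comparison.

\section{The tradeoff for linear regression: algorithms, upper bounds, and a lower bound}

Section~\ref{sec:main} states the main theorem, Section~\ref{sec:budget} its fixed-budget form, and Section~\ref{sec:lower} the lower bound.

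\subsection{Main theorem: QuFUR with parameter $\alpha$}\label{sec:main}

In round $t$, QuFUR($\alpha$)~\citep[Algorithm~1]{CLMZ} forms
\[
M_t=\lambda I+\sum_{s\in\Qcal_t}x_sx_s^\top,\qquad
\hat\theta_t=M_t^{-1}\sum_{s\in\Qcal_t}y_sx_s,\qquad
\Delta_t=\teta^2\min\{1,x_t^\top M_t^{-1}x_t\}.
\]
It predicts $\hat y_t=\clip(\inner{\hat\theta_t}{x_t})$ and queries with probability $\min\{1,\alpha\Delta_t\}$.

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:setup}, for every $\alpha>0$, QuFUR($\alpha$) satisfies both of the following with probability at least $1-\delta$:
\begin{align*}
Q&\le2\sum_u\min\Big\{T_u,\teta\sqrt{\alpha Ld_uT_u}\Big\}+\ell
=\tO\Big(\sum_u\min\Big\{T_u,\teta\sqrt{\alpha d_uT_u}\Big\}+1\Big),\\
R&\le8\ell\Big(\teta^2LD+(2\sqrt L+\ell)\frac{\teta S}{\sqrt\alpha}\Big)
=\tO\Big(\sum_u\max\Big\{\teta^2d_u,\teta\sqrt{d_uT_u/\alpha}\Big\}\Big).
\end{align*}
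\end{theorem}

Appendix~\ref{app:upper} contains the whole proof.

\paragraph{No event per domain.} The proof has two good events, one for the noise and one for the coins, however many domains there are. The only per-domain statement is the deterministic Lemma~\ref{lem:det}.

\paragraph{Subsequences.} It is remarked in~\citep{CLMZ} that the bounds also hold within any fixed set of rounds $I$. Our proof gives this too. Condition on the coins of the rounds outside $I$, and apply Lemma~\ref{lem:sets} to $\Qcal\cap I$ with $I$ as the ground set and the only domain.

\subsection{A fixed label budget}\label{sec:budget}

Fixed-Budget QuFUR~\citep[Algorithm~2]{CLMZ} sets $k=\lceil3\log_2T\rceil$ and runs copies $i=0,\dots,k$ with parameters $\alpha_i=2^i/T^2$. The copies share $\Qcal_t$, and hence share $\hat y_t$ and $\Delta_t$. Using its own coins, copy $i$ requests $y_t$ with probability $\min\{1,\alpha_i\Delta_t\}$ as long as it has made fewer than $b=\lfloor B/(k+1)\rfloor$ requests.\footnote{The cap printed in~\citep{CLMZ} is $\lfloor B/k\rfloor$. There are $k+1$ copies, so we divide by $k+1$ to ensure $Q\le B$. Our regret proof uses only $B<(k+1)(b+1)$ and covers both caps.} A label is queried if some copy requests it.

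\begin{theorem}\label{thm:budget}
In the setting of Section~\ref{sec:setup}, for every $B\ge1$, Fixed-Budget QuFUR makes at most $B$ queries, and with probability at least $1-\delta$,
\[
R=\tO\big(\teta^2(D+S^2/B)\big).
\]
In particular, $R=\tO(\teta^2S^2/B)$ whenever $B\le\tO(S\min_u\sqrt{T_u/d_u})$.
\end{theorem}

The last sentence is the regret bound of~\citep[Theorem~2]{CLMZ}. It follows from the general bound because $D\le S/\min_u\sqrt{T_u/d_u}$. The proof, in Appendix~\ref{app:budget}, applies~\eqref{eq:key} to the requests of a single copy.

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\eta\ge1$, and let positive integers $d_u\le T_u$ and $B$ satisfy $D\le d$ and $B\ge D$. There is an oblivious adversary with these domain parameters and $C=\sqrt d$, drawing $\theta^*$ at random before play, against which every learner with budget $B$ has
\[
\EE R\ge\max\Big\{\frac{S^2}{40B},\frac D{12}\Big\}.
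\]
\end{theorem}

By averaging, each learner suffers this regret for some fixed $\theta^*$. For constant $\eta$, Theorem~\ref{thm:budget} with $\delta=1/T$ matches the bound up to logarithmic factors, for all $B\ge D$. The proof is in Appendix~\ref{app:lower}. It avoids the step in~\citep{CLMZ} that treats the observed labels as binomial given their number, which is delicate when queries depend on past labels.

\section{Conclusion}

The regret--query tradeoff of QuFUR follows from two standard facts about ridge regression and one sum over query sets. That sum makes no reference to regression. It applies to any sequential sampler for which the probabilities of the selected rounds have a bounded total.

\appendix

\section{Proofs of the upper bounds}

We realize the learner's coins as independent uniform variables on $[0,1)$, one for each round and each copy. An action of probability $p$ is taken when its coin is below $p$.

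\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first two lemmas are the standard facts. They hold for both algorithms.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, we have $(\hat y_t-\inner{\theta^*}{x_t})^2\le8\ell\Delta_t$ for all $t$.
\end{lemma}

\begin{proof}
The set $\Qcal$ is determined by the inputs and the coins, so it is independent of the noise. Condition on it. Fix $t$, and put $v=M_t^{-1}x_t$ and $\sigma^2=x_t^\top M_t^{-1}x_t=v^\top M_tv$. Then
\[
\inner{\hat\theta_t-\theta^*}{x_t}=\sum_{s\in\Qcal_t}\xi_s\inner{v}{x_s}-\lambda\inner{v}{\theta^*},
\qquad
\sigma^2=\sum_{s\in\Qcal_t}\inner{v}{x_s}^2+\lambda\|v\|_2^2 .
\]
The noise sum is sub-Gaussian with variance proxy $\eta^2\sigma^2$. Its absolute value therefore exceeds $\eta\sigma\sqrt{2\ell}$ with probability at most $2e^{-\ell}=\delta/(2T)$. Also $\lambda|\inner{v}{\theta^*}|\le\sqrt\lambda\|v\|_2\le\sigma$. Outside the failure event, the squared error is thus at most $(1+\eta\sqrt{2\ell})^2\sigma^2\le8\ell\teta^2\sigma^2$. Clipping does not increase it, and makes it at most $4\le8\ell\teta^2$. Take a union bound over $t$.
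\end{proof}

\begin{lemma}\label{lem:det}
In every run and for every $u$, we have $\sum_{t\in\Qcal\cap I_u}\Delta_t\le\teta^2Ld_u$.
\end{lemma}

\begin{proof}
Let $N_t=\lambda I+\sum_{s\in\Qcal_t\cap I_u}x_sx_s^\top$, so that $N_t\preceq M_t$. For $t\in\Qcal\cap I_u$, the inequality $\min\{1,z\}\le\log_2(1+z)$ for $z\ge0$ gives
\[
\Delta_t/\teta^2\le\log_2(1+x_t^\top N_t^{-1}x_t)=\log_2\frac{\det N_{t+1}}{\det N_t}.
\]
These terms telescope to $\log_2\det(N_{T+1}/\lambda)$. At most $d_u$ eigenvalues of $N_{T+1}/\lambda$ differ from $1$, and each is at most $1+C^2T$.
\end{proof}

The next lemma is the new step.

\begin{lemma}\label{lem:sets}
Let $A$ be a random subset of $[T]$, and let $p_t=\PP(t\in A\mid A\cap[t-1])$. Suppose constants $K_u>0$ satisfy $\sum_{t\in A\cap I_u}p_t\le K_u$ almost surely, for each $u$. Then~\eqref{eq:key} holds. Consequently, with probability at least $1-\delta/2$,
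\[
|A|+\sum_{t\notin A}p_t\le2\sum_u\sqrt{K_uT_u}+\ell .
\]
\end{lemma}

\begin{proof}
Put $\mu_u=\sqrt{K_u/T_u}$. Take any set $a$ with $\PP(A=a)>0$, and evaluate each $p_t$ at $A=a$. By the chain rule, $\PP(A=a)=\prod_{t\in a}p_t\prod_{t\notin a}(1-p_t)$. The inequality $1+z\le e^z$ gives both $(1-p)e^p\le1$ and $ep\le\mu e^{p/\mu}$ for $\mu>0$. Hence
\[
\PP(A=a)\exp\Big(|a|+\sum_{t\notin a}p_t\Big)
\le\prod_{t\in a}ep_t
\le\prod_u\prod_{t\in a\cap I_u}\mu_ue^{p_t/\mu_u}
\le\prod_u\mu_u^{|a\cap I_u|}\,e^{K_u/\mu_u}.
\]
The sum of the right side over all subsets $a$ of $[T]$ is
\[
\prod_u(1+\mu_u)^{T_u}e^{K_u/\mu_u}
\le\exp\sum_u\Big(\mu_uT_u+\frac{K_u}{\mu_u}\Big)
=\exp\Big(2\sum_u\sqrt{K_uT_u}\Big).
\]
This proves~\eqref{eq:key}. The tail bound is Markov's inequality, since $e^{-\ell}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $A=\Qcal$. Since $\Delta_t$ is a function of $\Qcal_t$, we have $p_t=\min\{1,\alpha\Delta_t\}$. By Lemma~\ref{lem:det} we may use $K_u=\min\{T_u,\alpha\teta^2Ld_u\}$. An unqueried round has $p_t<1$, so $p_t=\alpha\Delta_t$ there. Thus Lemma~\ref{lem:sets} says that, with probability at least $1-\delta/2$,
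\begin{equation}\label{eq:both}
Q+\alpha\sum_{t\notin\Qcal}\Delta_t\le2\sum_u\min\Big\{T_u,\teta\sqrt{\alpha Ld_uT_u}\Big\}+\ell .
\end{equation}
This contains the query bound. For the regret, intersect with the event of Lemma~\ref{lem:conf}. Use Lemma~\ref{lem:det} on the queried rounds and~\eqref{eq:both} on the others:
\[
R\le8\ell\sum_t\Delta_t\le8\ell\Big(\teta^2LD+2\teta S\sqrt{L/\alpha}+\ell/\alpha\Big).
\]
If $S\sqrt\alpha\ge1$, then $\ell/\alpha\le\ell\teta S/\sqrt\alpha$ and the stated bound follows. Otherwise it already follows from~\eqref{eq:trivial}, as $4S^2\le4S/\sqrt\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

\begin{proof}
We have $Q\le(k+1)b\le B$. If $b\le2\ell$, then $B<(k+1)(b+1)=\tO(1)$ and~\eqref{eq:trivial} suffices. So assume $b>2\ell$, and define
\[
\alpha^*=\frac{b^2}{16\teta^2LS^2},\qquad\text{so that}\qquad
\frac b{\alpha^*}=\frac{16\teta^2LS^2}{b}=\tO\Big(\frac{\teta^2S^2}B\Big).
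\]
If $\alpha^*<\alpha_0=T^{-2}$, then $R\le4T\le4b/\alpha^*$ and we are done. Otherwise let $\alpha=\alpha_i$ be the largest grid value not exceeding $\alpha^*$. Either $\alpha>\alpha^*/2$, or $\alpha=\alpha_k\ge T$.

Condition on the coins of all copies other than $i$, and let $A$ be the set of rounds requested by copy $i$. By induction on $t$, the set $A\cap[t-1]$ determines every copy's requests before round $t$, and so it determines $\Delta_t$. The conditional inclusion probabilities of $A$ are therefore
\[
p_t=\min\{1,\alpha\Delta_t\}\cdot\mathbf 1\big\{|A\cap[t-1]|<b\big\}.
\]
Since $A\subseteq\Qcal$, Lemma~\ref{lem:det} allows $K_u=\alpha\teta^2Ld_u$. By Lemma~\ref{lem:sets}, with probability at least $1-\delta/2$,
\[
|A|+\sum_{t\notin A}p_t\le2\teta S\sqrt{\alpha L}+\ell\le b/2+\ell<b .
\]
On this event copy $i$ never reaches its cap, so $p_t=\alpha\Delta_t<1$ for all $t\notin A$. It follows that
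\[
\sum_{t\notin A}\Delta_t\le\frac{\min\{b,T\}}\alpha\le\max\Big\{\frac{2b}{\alpha^*},1\Big\}.
\]
Lemma~\ref{lem:det} gives $\sum_{t\in A}\Delta_t\le\teta^2LD$. Remove the conditioning and apply Lemma~\ref{lem:conf}. With probability at least $1-\delta$,
\[
R\le8\ell\big(\teta^2LD+1+2b/\alpha^*\big)=\tO\big(\teta^2(D+S^2/B)\big).\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Distribute the basis vectors $e_1,\dots,e_D$ among the domains, giving $d_u$ of them to domain $u$. That domain divides its $T_u$ rounds as evenly as possible among its vectors. Each of its vectors $e_j$ is then shown $n_j\ge\lfloor T_u/d_u\rfloor\ge T_u/(2d_u)$ times, so $\sum_{j\le D}\sqrt{n_j}\ge S/\sqrt2$.

Draw $\theta_1,\dots,\theta_D$ independently and uniformly from $[0,1]$, and let $\theta^*=\sum_j\theta_je_j$. Given $\theta^*$, the labels are independent, and a label of $e_j$ is Bernoulli with mean $\theta_j$. The norm constraints hold. By Hoeffding's lemma the noise has variance proxy $1/4\le\eta^2$.

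When $e_j$ first appears, the prediction is independent of $\theta_j$. Its expected squared error is at least $\Var\theta_j=1/12$, which gives $\EE R\ge D/12$.

Now let $\Gcal$ be generated by the learner's coins and by everything it has observed at the end of play. Say it has seen $Q_j$ labels of $e_j$, of which $r_j-1$ are ones and $s_j-1$ are zeros. Given the coins, each query decision is a function of earlier observations, so the likelihood of the transcript is $\prod_j\theta_j^{r_j-1}(1-\theta_j)^{s_j-1}$. The posterior of $\theta_j$ is thus $\mathrm{Beta}(r_j,s_j)$, with $r_j+s_j=Q_j+2$. The moments of this distribution give
\[
\Var(\theta_j\mid\Gcal)=\frac{r_js_j}{(r_j+s_j)^2(r_j+s_j+1)}=\frac{\EE[\theta_j(1-\theta_j)\mid\Gcal]}{Q_j+2}.
\]
All predictions and all $Q_j$ are $\Gcal$-measurable, so
\[
\EE R\ge\EE\sum_jn_j\Var(\theta_j\mid\Gcal)=\EE\sum_j\frac{n_j\theta_j(1-\theta_j)}{Q_j+2}.
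\]
We have $\sum_j(Q_j+2)\le B+2D\le3B$ and $\int_0^1\sqrt{z(1-z)}\,dz=\pi/8$. Cauchy--Schwarz, applied jointly to the sum and the expectation, yields
\[
3B\cdot\EE R\ge\Big(\EE\sum_j\sqrt{n_j\theta_j(1-\theta_j)}\Big)^2\ge\frac{\pi^2S^2}{128}.
\]
Since $\pi^2/384>1/40$, the proof is complete.
\end{proof}

\end{document}
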